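\documentclass[12pt,runningheads]{llncs}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[paper=a4paper,left=2.6cm,right=2.6cm,top=3cm,bottom=3cm]{geometry}
\newcommand{\Z}{\mathbb Z}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\cU}{\mathcal U}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\newcommand{\tE}{\mathsf E}
\newcommand{\tW}{\mathsf W}
\newcommand{\tS}{\mathsf S}
\newcommand{\tP}{\mathsf P}
\newcommand{\tQ}{\mathsf Q}
\newcommand{\Csp}{C^{\mathrm{sp}}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\qed}{\hfill$\blacksquare$}

\begin{document}

\title{Zero-Error Codes for Disjoint Adjacent Transpositions Miss the
Sphere-Packing Rate over Every Alphabet}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Zero-Error Codes for Disjoint Adjacent Transpositions}
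\institute{}
\maketitle

\begin{abstract}
We consider the channel that applies an arbitrary set of pairwise disjoint
adjacent transpositions to a $q$-ary string. The known upper bounds on its
zero-error capacity come from packing and covering arguments. We prove that,
for every fixed $q\ge2$, no such argument is tight: the zero-error capacity is
strictly smaller than the rate of the optimal generalized sphere-packing bound.
Equivalently, it is smaller than the rate of optimal covering codes, and
decoding with a sufficiently large fixed list size increases it. The proof
finds heptagons in the confusability graph of sparse binary strings, bounds
them by the Lov\'asz number, and turns the resulting finite saving into a loss
of rate. It gives no useful numerical estimate of the gap.
For $q=2$ we also reduce the channel to a system of five tokens and use it to
show that the zero-error capacity lies between $0.6544$ and $0.6620$ bits per
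symbol. The previous bounds were $0.6536$ and $0.6666$. As a consequence, the
optimal rate of binary codes correcting $\tau n$ disjoint transpositions is
constant for $0.346\le\tau\le1/2$. No computer search is used.

\keywords{zero-error capacity \and adjacent transposition \and limited
permutation channel \and sphere-packing bound \and Lov\'asz number \and list
decoding\\\\
{\bf MSC 2020:} 94A24, 94B25, 94B50, 94B65}
\end{abstract}

\section{Introduction and preliminaries}

Timing and synchronization errors can make neighboring symbols trade places.
The simplest worst-case model of this effect lets every symbol move by at most
one position. It is the radius-one $\ell_\infty$-limited permutation channel
of Langberg, Schwartz and Yaakobi \cite{langberg}. Its zero-error capacity
$C_q$ is unknown for every alphabet size $q\ge2$, and determining it is one of
the problems left open by Kova\v{c}evi\'c, Kiah and Goyal \cite{kkg}.

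The upper bounds on $C_q$ obtained so far all rest on packing or covering the
space with error balls. Such arguments have a common limit, which we denote by
$\Csp_q$ (Section~\ref{sec:list}). One might hope to find $C_q$ by improving
codes and coverings until their rates meet. Our main result
(Section~\ref{sec:gap}) is that they cannot meet:
\[
  C_q<\Csp_q\qquad\text{for every }q\ge2 .
\]
The obstruction is already present in sparse binary strings
(Section~\ref{sec:sparse}). Translates of an isolated $1$ are best packed with
period three, and translates of an isolated $11$ with period two. An optimal
fractional packing can use both periods at once, but a code cannot.

For the binary channel we also describe the error balls in terms of five tokens
(Section~\ref{sec:tokens}). This yields an explicit code
(Section~\ref{sec:lower}) and an explicit covering (Section~\ref{sec:upper}),
and hence
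\[
  0.6544<C_2<\Csp_2<0.6620 .
\]
Section~\ref{sec:linear} gives a consequence for codes correcting a linear
number of transpositions, and Section~\ref{sec:conclusion} lists what remains
open.

\subsection{Model description and basic definitions}

Let $\Z_q=\{0,\ldots,q-1\}$. A transposition at location $i$ exchanges the
symbols in positions $i$ and $i+1$. It is \emph{effective} if these symbols
differ. For $x\in\Z_q^n$, the ball $B(x)$ consists of the strings obtained
from $x$ by transpositions at any set of pairwise nonconsecutive locations. We
call its elements the outputs of $x$. Note that $z\in B(x)$ if and only if
$x\in B(z)$.

Two strings are \emph{confusable} if they have a common output. In that case
each is obtained from the other by moving every symbol by at most two
positions. A \emph{zero-error code} is a set in which no two distinct strings
are confusable. If $\alpha_n$ is the largest size of such a code in $\Z_q^n$,
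then
\[
  C_q\coloneqq\limsup_{n\to\infty}\frac1n\log_2\alpha_n .
\]
Following \cite{kkg}, we write $R_q^\star(\tau)$ for the corresponding rate
when the channel applies at most $\tau n$ disjoint transpositions. Thus
$C_q=R_q^\star(1/2)$.

\subsection{A related problem -- sphere packing and list decoding}
\label{sec:list}

A \emph{fractional packing} of $\X\subseteq\Z_q^n$ is a function
$w\colon\X\to[0,\infty)$ that gives total weight at most one to every ball
$B(z)$, $z\in\Z_q^n$. Let $\nu(\X)$ be the largest total weight of a
fractional packing, and put $\nu_n=\nu(\Z_q^n)$. By linear programming duality,
$\nu(\X)$ is also the smallest total weight of a \emph{fractional covering},
that is, of a function $v\colon\Z_q^n\to[0,\infty)$ with
$\sum_{z\in B(x)}v(z)\ge1$ for all $x\in\X$. The inequality
$\alpha_n\le\nu_n$ is the generalized sphere-packing bound
\cite{kulkarni,fazeli}.

A code has \emph{list size} $L$ if every ball contains at most $L$ codewords.
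It is a \emph{covering code} if every ball contains at least one codeword.

\begin{proposition}
\label{prop:nu}
(a) For $\X\subseteq\Z_q^m$ and $\Y\subseteq\Z_q^n$,
\begin{equation}
\label{eq:nuprod}
  \tfrac12\nu(\X)\nu(\Y)\le\nu(\X\Y)\le\nu(\X)\nu(\Y).
\end{equation}
(b) The limit $\Lambda=\lim_n\nu_n^{1/n}$ exists, and
$\Lambda^n\le\nu_n\le2\Lambda^n$ for all $n$.\\
(c) The number $\Csp_q\coloneqq\log_2\Lambda$ is the smallest asymptotic rate
of covering codes. It is also the supremum of the asymptotic rates achievable
with a fixed list size.
\end{proposition}
\begin{proof}
A product of fractional coverings is a fractional covering. This gives the
upper bound in (a). For the lower bound, split a ball according to whether the
transposition at the junction is used. Each part lies in a set of the form
$B(z')B(z'')$. Hence a product of fractional packings gives weight at most two
to every ball. Part (b) is Fekete's lemma applied to $\nu_n$ and $\nu_n/2$.

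Part (c) is standard \cite{lovasz75,elias}. A covering code has at least
$\nu_n$ words, and $\lfloor n\nu_n\ln q\rfloor+1$ independent samples from a
normalized optimal fractional covering form one with positive probability.
A code with list size $L$ has at most $L\nu_n$ words. Conversely, take
$\lfloor2^{-\epsilon n}\nu_n\rfloor$ samples from a normalized optimal
fractional packing. The probability that some ball receives more than $L$ of
them is at most $q^n2^{-\epsilon n(L+1)}$. This is less than one when
$L\ge\epsilon^{-1}\log_2q$. Removing repetitions costs a factor of at most $L$.
\qed
\end{proof}

\subsection{Prior work}

Langberg, Schwartz and Yaakobi \cite{langberg} bounded $C_q$ by means of a
covering code of length three. For $q=2$ this gives $C_2\le2/3$. Ben Shimon
and Zabokritskiy \cite{bz2} found better coverings of lengths six and eighteen.
The binary case of the latter gives
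$C_2\le\frac1{18}\log_24092=0.666588\ldots$ They also proved
$C_q\le\log_2q-\log_2\varphi+o(1)$ as $q\to\infty$, where $\varphi$ is the
golden ratio. Kova\v{c}evi\'c, Kiah and Goyal \cite{kkg} bounded
$R^\star_q(\tau)$ for all $\tau$ by a packing argument based on the number of
runs. At the zero-error endpoint, each of these arguments bounds $\Csp_q$ as
well as $C_q$.

The best lower bounds have come from concatenating blocks chosen from a finite
set. For $q=2$, Chee et al.\ \cite{chee} obtained the rate $0.642805$, and Ben
Shimon and Zabokritskiy \cite{bz1} obtained $0.653618$ from a set of $574$
blocks. For larger alphabets, see \cite{chee,bz2,kkg}.

For memoryless channels, the fractional packing bound goes back to Shannon
\cite{shannon}, and Lov\'asz \cite{lovasz79} showed that it is not tight for
odd cycles of length at least five. We use his bound for the heptagon. The
reduction in Section~\ref{sec:tokens} is an instance of Shannon's idea of an
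adjacency-reducing mapping \cite{shannon}.

\subsection{Notation and conventions}

Juxtaposition and powers denote concatenation, both for strings and for sets
of strings. A \emph{factor} is a substring of consecutive symbols. The set of
binary strings of length $m$ with exactly $k$ ones is $\cW_{m,k}$. Constants
implied by $\mathcal O(\cdot)$ may depend on $k$ but not on the length.

\section{Properties of the confusability graph}

\subsection{The Lov\'asz number}

For $\X\subseteq\Z_q^n$, let $\vartheta(\X)$ be the Lov\'asz number of the
confusability graph on $\X$. By \cite[Theorem~5]{lovasz79},
\begin{equation}
\label{eq:theta}
  \vartheta(\X)=\max\sum_{x\in\X}\langle c,u_x\rangle^2 .
\end{equation}
The maximum is over unit vectors $c$ and $u_x$ such that $u_x\perp u_y$ for
distinct confusable $x,y$. We use three further facts from \cite{lovasz79}.
The Lov\'asz number is at least the independence number. It is multiplicative
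under the strong product $\boxtimes$. Its value on the heptagon is
\[
  \vartheta_7=\frac{7\cos(\pi/7)}{1+\cos(\pi/7)}<3.3177 .
\]

\begin{proposition}
\label{prop:theta}
(a) $\vartheta(\X\Y)\le\vartheta(\X)\vartheta(\Y)$. Consequently,
$C_q\le\frac1n\log_2\vartheta(\Z_q^n)$ for every $n$.\\
(b) Suppose that sets $\X_i\subseteq\X$ have weights $c_i\ge0$, and that every
$x\in\X$ lies in sets of total weight at least one. Then
$\vartheta(\X)\le\sum_ic_i\vartheta(\X_i)$. In particular,
$\vartheta(\X)\le\nu(\X)$.\\
(c) Suppose that $\X$ is partitioned into seven cyclically ordered classes,
and that strings in the same class or in consecutive classes are confusable.
Then $\vartheta(\X)\le\vartheta_7$.
\end{proposition}
\begin{proof}
By \eqref{eq:theta}, adding edges or deleting vertices cannot increase
$\vartheta$. The graph on $\X\Y$ contains the strong product of the graphs on
$\X$ and $\Y$, which gives (a). For (b), restrict an optimal system of vectors
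in \eqref{eq:theta} to each $\X_i$. A ball is a clique and has $\vartheta=1$,
so $\vartheta\le\nu$. In (c), the graph is obtained from the strong product of
a heptagon and a clique by deleting vertices and adding edges.
\qed
\end{proof}

\subsection{Sparse binary strings}
\label{sec:sparse}

Fix $k\ge3$. We describe a binary string with $k$ ones by their positions
$p_1<\dots<p_k$ and by the \emph{gaps} $d_i=p_{i+1}-p_i$. A gap is
\emph{short} if it is at most $5$. Only $\mathcal O(m^{k-2})$ strings of
$\cW_{m,k}$ have two or more short gaps. Effective transpositions preserve the
order of the ones and move each of them by at most one position. Put
\[
  \cH=000\,\cW_{m,k}\,000,\qquad \cH^+=0\,\cW_{m+4,k}\,0,\qquad
  N_m=\frac{m^{k-1}}{(k-1)!}.
\]
Every string confusable with a member of $\cH$ belongs to $\cH^+$. We shall
show that $\vartheta(\cH^+)$ can nevertheless be smaller than $\nu(\cH)$.

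\begin{lemma}
\label{lem:count}
Let $f(1),f(2),\ldots$ be eventually periodic with period three. Suppose that
$F(s)=\sum_df(d)s^d$ equals $\frac1{3(1-s)}+\kappa+\mathcal O(1-s)$ as
$s\to1$. Then
\[
  \sum_{x\in\cW_{m,k}}\frac13\prod_{i=1}^{k-1}f(d_i)
  =3^{-k}\left[\binom{m+k-1}{k}+3(k-1)\kappa N_m\right]+\mathcal O(m^{k-2}).
\]
\end{lemma}
\begin{proof}
The sum is the coefficient of $s^m$ in $\frac{s}{3(1-s)^2}F(s)^{k-1}$. At
$s=1$ this rational function equals
\[
  3^{-k}s\left[(1-s)^{-k-1}+3(k-1)\kappa(1-s)^{-k}\right]
\]
up to a pole of order at most $k-1$. Its other poles are cube roots of unity
and also have order at most $k-1$. Poles of this order contribute
$\mathcal O(m^{k-2})$.
\qed
\end{proof}

We compute $\kappa$ from the expansion
$\frac{s^a}{1-s^3}=\frac1{3(1-s)}+\frac{1-a}3+\mathcal O(1-s)$.

\begin{proposition}
\label{prop:pack}
As $m\to\infty$,
\[
  \nu(\cH)\ge3^{-k}\left[\binom{m+k-1}{k}+\frac{k-1}2N_m\right]
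  -\mathcal O(m^{k-2}).
\]
\end{proposition}
\begin{proof}
Let $\psi(1)=\frac32$, let $\psi(d)=1$ for $d=5,8,11,\ldots$, and let
$\psi(d)=0$ otherwise. Give $x\in\cH$ the weight $\frac13\prod_i\psi(d_i)$ if
it has at most one short gap, and weight zero otherwise. A string of positive
weight thus has weight $\frac12$ if it has a gap equal to $1$, and weight
$\frac13$ if it does not.

Consider a string $z$ with $k$ ones and gaps $g_1,\ldots,g_{k-1}$, and the
strings of positive weight in $B(z)$. In such a string each $p_j$ is confined
to three consecutive values. Hence, if $d_j\equiv2\pmod3$, either of
$p_j,p_{j+1}$ determines the other.

If all $g_i\ge4$, no $d_i$ equals $1$, so the string is determined by $p_1$.
The total weight in $B(z)$ is then at most $3\cdot\frac13$.

If some $g_i\le3$, then $d_i\in\{1,5\}$. No other gap is short, so the string
is determined by $(p_i,p_{i+1})$. For $g_i=1$ there is at most one choice, and
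for $g_i=2$ at most two. For $g_i=3$ there is at most one choice with $d_i=1$
and one with $d_i=5$. The total weight is again at most one.

The weights therefore form a fractional packing. Apply Lemma~\ref{lem:count}
with $\kappa=\frac32-\frac43=\frac16$.
\qed
\end{proof}

We next locate the heptagons. Consider two ones surrounded by zeros, in
positions $P_j=(j,j+1)$ or $D_j=(j,j+5)$. Then
\begin{itemize}
\item $P_j$ and $P_{j+1}$ have the common output $(j,j+2)$;
\item $D_j$, $D_{j+1}$ and $D_{j+2}$ have the common output $(j+1,j+6)$;
\item $D_j$ and $P_{j+2}$ have the common output $(j+1,j+4)$.
\end{itemize}
For every $a$, the seven classes
\begin{equation}
\label{eq:hept}
  \{D_a\},\ \{P_{a+2}\},\ \{P_{a+3}\},\ \{P_{a+4}\},\ \{P_{a+5}\},\
  \{D_{a+3}\},\ \{D_{a+2},D_{a+1}\}
\end{equation}
therefore satisfy the hypothesis of Proposition~\ref{prop:theta}(c). With
weight $\frac12$ on each $P_j$ and $\frac13$ on each $D_j$, their total weight
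is $\frac{10}3>\vartheta_7$. The next proposition exploits this excess at all
$k-1$ gaps.

\begin{proposition}
\label{prop:cover}
As $m\to\infty$,
\[
  \vartheta(\cH^+)\le3^{-k}\left[\binom{m+k-1}{k}
  +\Big(6+(k-1)\Big(\frac{\vartheta_7}4-\frac13\Big)\Big)N_m\right]
  +\mathcal O(m^{k-2}).
\]
\end{proposition}
\begin{proof}
We apply Proposition~\ref{prop:theta}(b) with three kinds of sets.

\emph{Singletons.} Every string with two or more short gaps gets its own set,
of weight one. These contribute $\mathcal O(m^{k-2})$.

\emph{Balls.} Let $\phi(2)=\frac43$, let $\phi(d)=\frac23$ for
$d=5,8,11,\ldots$, let $\phi(d)=\frac13$ for $d=6,9,12,\ldots$, and let
$\phi(d)=0$ otherwise. For $z\in\cW_{m+6,k}$ with gaps $g_j$, give
$B(z)\cap\cH^+$ the weight $\frac13\prod_j\phi(g_j)$. Here
$\kappa=\frac43-\frac89-\frac59=-\frac19$. By Lemma~\ref{lem:count} at length
$m+6$, the balls contribute
\begin{equation}
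\label{eq:ballcost}
  3^{-k}\left[\binom{m+k-1}{k}+\Big(6-\frac{k-1}3\Big)N_m\right]
  +\mathcal O(m^{k-2}).
\end{equation}

Let $x\in\cH^+$ have no short gap, except possibly $d_i=d$. Every one other
than the $i$th and the $(i+1)$th moves freely to three positions. From $4$
onward, any three consecutive values of $\phi$ add up to one. Summing over the
positions of these ones, from the outside inward, we find that the balls
containing $x$ have total weight $\sigma(d)/3$. Here $\sigma(d)$ is the sum of
$\phi(g_i)$ over the possible moves of the two remaining ones:
\begin{align*}
  \sigma(1)&=\phi(1)+2\phi(2)+\phi(3),\\
  \sigma(2)&=2\phi(1)+3\phi(2)+2\phi(3)+\phi(4),\\
  \sigma(d)&=\phi(d-2)+2\phi(d-1)+3\phi(d)+2\phi(d+1)+\phi(d+2),\qquad d\ge3.
\end{align*}
For $d=1,\ldots,5$ the values of $\sigma(d)/3$ are
$\frac89,\frac43,\frac{10}9,1,\frac89$, and for $d\ge6$ the value is $1$. It
remains to supply weight $\frac19$ when $d\in\{1,5\}$.

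\emph{Heptagons.} Choose an index $i$, an integer $a$, and a multiple of three
$c_j$ for every $j\ne i,i+1$. Form the set of those $x\in\cH^+$ that satisfy
three conditions: no gap other than $d_i$ is short, $(p_i,p_{i+1})$ occurs in
\eqref{eq:hept}, and $|p_j-c_j|\le1$ for all $j\ne i,i+1$. In each such string
the other ones can be moved to the positions $c_j$, independently of the moves
of the pair. So the set has Lov\'asz number at most $\vartheta_7$. Give it
weight $\frac1{36}$.

A string whose only short gap is $d_i\in\{1,5\}$ determines the numbers $c_j$
and admits exactly four values of $a$. It thus receives the missing weight
$\frac19$. A set can be nonempty only if
$c_1<\dots<c_{i-1}<a<c_{i+2}<\dots<c_k$ all lie in a fixed interval of length
$m+\mathcal O(1)$. For each $i$ there are
$3^{-(k-2)}N_m+\mathcal O(m^{k-2})$ such choices. The heptagons therefore
contribute at most $3^{-k}(k-1)\frac{\vartheta_7}4N_m+\mathcal O(m^{k-2})$.
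Adding this to \eqref{eq:ballcost} proves the claim.
\qed
\end{proof}

\begin{corollary}
\label{cor:gadget}
For $k=2000$ and all sufficiently large $m$, we have
$\vartheta(\cH^+)<\nu(\cH)$.
\end{corollary}
\begin{proof}
We have $\frac12-(\frac{\vartheta_7}4-\frac13)>0.0039$ and
$1999\cdot0.0039>6$.
\qed
\end{proof}

\subsection{Transition strings and tokens}
\label{sec:tokens}

This subsection is used only in Section~\ref{sec:binary}. The \emph{transition
string} of a binary string $x$ has entries $u_i=x_i\oplus x_{i+1}$. A
transposition at location $i$ is effective when $u_i=1$, and it then
complements $u_{i-1}$ and $u_{i+1}$.

Accordingly, an \emph{image} of a finite or right-infinite binary string is
obtained as follows. Select some pairwise nonadjacent ones, none of them at an
end of the string, and complement both neighbors of each selected one. A symbol
complemented twice is restored. If $u$ begins with $0$, and also ends with $0$
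when it is finite, then no transposition changes $x_1$, and the outputs of $x$
correspond bijectively to the images of $u$. Call a string \emph{smooth} if it
has no factor $010$.

\begin{lemma}
\label{lem:smooth}
Two finite strings with a common image have a smooth common image.
\end{lemma}
\begin{proof}
Suppose that an image $z$ of $u$ has $010$ in positions $i-1,i,i+1$. A
selected one stays a one, so $i\pm1$ were not selected, and hence $u_i=1$.
Reversing the decision whether to select $i$ gives another image, with $111$
in place of $010$. A common image with the largest number of ones is therefore
smooth.
\qed
\end{proof}

We use five \emph{tokens}. The table lists all smooth images of the first four
and three of the images of the fifth.
\[
\begin{array}{l|l}
\text{token}&\ \text{images}\\ \hline
\tE=0&\ 0\\
\tW=010&\ 111\\
\tS=0110&\ 1100,\ 0110,\ 0011\\
\tP=01010&\ 11110,\ 11011,\ 01111\\
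\tQ=0101010\ &\ 1111111,\ 0111110,\ 1101110
\end{array}
\]
In terms of $x$, the token $\tE$ extends a run and $\tW$ starts a new long run.
The tokens $\tS$, $\tP$ and $\tQ$ insert a run of length one, a run of length
two, and two runs of length two, respectively. Every token begins and ends with
$0$. Hence the images of a concatenation of tokens are exactly the
concatenations of their images.

A concatenation of tokens is \emph{reduced} if, after all tokens $\tW$ are
deleted, it contains none of
\begin{equation}
\label{eq:forbidden}
  \tS\tP,\quad\tS\tQ,\quad\tP\tS,\quad\tQ\tS,\quad
  \tP\tQ,\quad\tQ\tP,\quad\tQ\tQ,\quad\tP\tP\tP .
\end{equation}

\begin{proposition}
\label{prop:reduce}
Let $u$ be a right-infinite string that begins with $0$ and has finitely many
ones. There is a reduced string $u'$ with finitely many ones such that every
smooth image of $u'$ is an image of $u$.
\end{proposition}
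\begin{proof}
Consider the following replacements $v\to v'$ of factors, where $a,b\ge0$:
\[
\begin{array}{ll}
\text{(i)}&111\to010,\\
\text{(ii)}&11011\to01010,\\
\text{(iii)}\ &01(100)^a1010\to00(010)^{a+1}0,\ \text{and its mirror image},\\
\text{(iv)}&010(100)^a10(100)^b1010\to0(010)^{a+1}0(010)^{b+1}0 .
\end{array}
\]
We claim that a smooth image of the new string is an image of the old one.
Keep the selections made outside the factor. Since $v'$ begins and ends with
$0$, it suffices to show that the image of $v'$ being used is an image of $v$.

In (i) and (ii), $v$ and $v'$ have the same images. In (iii) and (iv), every
one of $v'$ has two zeros on each side, so a smooth image must select all of
them. This gives $001^{3a+3}0$ and $01^{3a+3}01^{3b+3}0$, respectively. The
same strings arise from $v$ by selecting all its ones except the first and the
last. This proves the claim.

Each replacement lowers the number of ones, so we reach a string $u'$ to which
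none applies. By (i), a factor $11$ of $u'$ lies between zeros. By (ii), and
(iii) with $a=0$, it is neither followed by $01$ nor preceded by $10$. By (iv)
with $a=b=0$, there are no four ones at consecutive distances two. So $u'$ is a
concatenation of tokens. With any tokens $\tW$ inserted, the first four
patterns in \eqref{eq:forbidden} contain a left-hand side of (iii), and the
last four contain a left-hand side of (iv). Hence $u'$ is reduced.
\qed
\end{proof}

\section{The zero-error capacity is below the sphere-packing rate}
\label{sec:gap}

The strings of Corollary~\ref{cor:gadget} are very rare, so it is not
immediate that they affect the rate. We classify long strings by the first
occurrence of a special block. The almost exact multiplicativity
\eqref{eq:nuprod} then lets us compare $\vartheta$ with $\nu$ without knowing
either of them.

\begin{theorem}
\label{thm:gap}
For every $q\ge2$,
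\[
  C_q<\Csp_q .
\]
In particular, there are $\delta>0$ and $L$, both depending on $q$, such that
$\alpha_n\le2^{-\delta n}\nu_n$ for all large $n$, and codes with list size
$L$ achieve the rate $C_q+\delta$.
\end{theorem}
\begin{proof}
Fix $\cH$ and $\cH^+$ as in Corollary~\ref{cor:gadget}. Regarding them as sets
of $q$-ary strings changes neither $\nu$ nor $\vartheta$. For $r\ge1$, put
\[
  \cS=00\,\cH^r\,00,\qquad \cS^+=\Z_q^2\,(\cH^+)^r\,\Z_q^2 ,
\]
and let $\ell$ be the length of these strings. In a string of $\cS$, no
effective transposition crosses the boundary of one of the $r$ blocks. A
product of fractional packings of $\cH$ is therefore a fractional packing of
$\cS$, and $\nu(\cS)\ge\nu(\cH)^r$. Proposition~\ref{prop:theta} gives
$\vartheta(\cS^+)\le q^4\vartheta(\cH^+)^r$. Choose $r$ so large that
\begin{equation}
\label{eq:ratio}
  \vartheta(\cS^+)\le\nu(\cS)/16 .
\end{equation}

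Between confusable strings, symbols move by at most two positions. So if $x$
has a factor from $\cS$ in some window, then every string confusable with $x$
has a factor from $\cS^+$ in the same window. Indeed, symbols from outside
reach only the first two and the last two positions of the window, and the ones
of each block stay in the interior of that block.

Let $\cN=\Z_q^\ell\setminus\cS^+$ and $n=M\ell$. For $0\le i<M$, put
$n_i=(M-1-i)\ell$. By the previous paragraph, no ball meets two of the sets
$\cN^i\cS\,\Z_q^{n_i}$, so their fractional packings can be added together.
Using \eqref{eq:nuprod} twice and Proposition~\ref{prop:nu}(b), we obtain
\begin{equation}
\label{eq:renewal}
  \frac{\nu(\cS)}4\sum_{i=0}^{M-1}\nu(\cN^i)\,\nu_{n_i}\le\nu_n\le2\Lambda^n ,
\end{equation}
where $\nu(\cN^0)=\nu_0=1$. Since $\nu_{n_i}\ge\Lambda^{n_i}$, the partial
sums of $\sum_i\nu(\cN^i)\Lambda^{-i\ell}$ are bounded independently of $M$.
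Hence $\nu(\cN^M)=o(\Lambda^n)$ as $M\to\infty$.

On the other hand, $\Z_q^n$ is the union of $\cN^M$ and the sets
$\cN^i\cS^+\Z_q^{n_i}$. Proposition~\ref{prop:theta}, together with
\eqref{eq:ratio} and \eqref{eq:renewal}, gives
\[
  \vartheta(\Z_q^n)\le\nu(\cN^M)+\vartheta(\cS^+)\sum_{i=0}^{M-1}
  \nu(\cN^i)\,\nu_{n_i}\le\Big(\frac12+o(1)\Big)\Lambda^n .
\]
For some $n$ we thus have $\vartheta(\Z_q^n)<\Lambda^n$, and
Proposition~\ref{prop:theta}(a) yields $C_q<\log_2\Lambda$. The remaining
assertions follow from Proposition~\ref{prop:nu} with
$\delta=(\Csp_q-C_q)/2$.
\qed
\end{proof}

\section{Bounds for the binary alphabet}
\label{sec:binary}

\subsection{A zero-error code}
\label{sec:lower}

We use concatenations of $\tE,\tW,\tS,\tP$, continued to the right by
$\tE\tE\tE\ldots$ The \emph{skeleton} of such a string is obtained by replacing
each $\tS$ with $\tE\tE$ and each $\tP$ with $\tE$. The tokens $\tE$ of the
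skeleton are its \emph{sites}, numbered $1,2,\ldots$ \emph{Link} $j$ is the
block $\tW^{k_j}$ between sites $j$ and $j+1$, and link $0$ precedes site $1$.
A link is \emph{plain} if $k_j=0$.

The string is determined by its skeleton and a \emph{placement} of particles.
A particle $\tS_j$ occupies sites $j,j+1$ and requires link $j$ to be plain. A
particle $\tP_j$ occupies site $j$. A placement is \emph{spaced} if the sites
adjacent to every $\tP_j$ in it are unoccupied.

By the table of tokens, the zeros of a smooth image correspond to the sites,
and link $j$ becomes a block of $3k_j+2y_j$ ones. Here $y_j$ counts the
\emph{units} that the link receives, according to two rules:
\begin{itemize}
\item $\tS_j$ sends one unit to link $j-1$, $j$ or $j+1$;
\item $\tP_j$ sends two units, each to link $j-1$ or $j$.
\end{itemize}
Link $j$ receives units only from particles occupying site $j$ or $j+1$. For a
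spaced placement we therefore have $y_j\le2$, and $3k_j+2y_j$ determines both
$k_j$ and $y_j$. So \emph{two strings with spaced placements have a smooth
common image only if they have the same skeleton and can send their units to
the same links.}

\begin{theorem}
\label{thm:lower}
$C_2\ge-\log_20.63533>0.6544$.
\end{theorem}
\begin{proof}
For a fixed skeleton, define families $\cU_j$ and $\cA_j$ of finite placements
on the sites $j,j+1,\ldots$ by the following recursion. If link $j$ is not
plain, then
\begin{equation}
\label{eq:rec1}
  \cA_j=\cU_{j+1},\qquad \cU_j=\tP_j\cU_{j+2}\cup\cA_{j+1}.
\end{equation}
If link $j$ is plain, then
\begin{align}
  \cA_j&=\tP_{j+1}\cU_{j+3}\cup\tS_j\cU_{j+3}\cup\cU_{j+3},\label{eq:rec2}\\
  \cU_j&=\tP_j\cU_{j+2}\cup\tS_j\cA_{j+2}\cup\cU_{j+3}
   &&\text{if link $j+2$ is plain},\label{eq:rec3}\\
  \cU_j&=\tP_j\cU_{j+2}\cup\tP_{j+2}\cU_{j+4}\cup\tS_j\cU_{j+4}\cup\cA_{j+3}
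   &&\text{otherwise}.\label{eq:rec4}
\end{align}
No member of $\cA_j$ contains $\tP_j$, and all these placements are spaced.

We claim that distinct members of one family cannot send their units to the
same links. List the units from left to right. The units of an earlier particle
may be listed before those of a later one. Let $a\le b$ be the links of the
first two units, with $\infty$ for a missing unit. Members of $\cU_j$ and
$\cA_j$ have $a\ge j-1$, and members of $\cA_j$ also have $b\ge j$. In the
order written, the branches of the four unions therefore satisfy
\[
\begin{array}{ll}
\eqref{eq:rec1}:\ & b\le j;\quad b\ge j+1.\\
\eqref{eq:rec2}:& b\le j+1;\quad a\le j+1<b;\quad a\ge j+2.\\
\eqref{eq:rec3}:& b\le j;\quad a\le j+1\le b;\quad a\ge j+2.\\
\eqref{eq:rec4}:& b\le j;\quad j+1\le b\le j+2;\quad a\le j+1,\ b\ge j+3;\quad
                 a\ge j+2,\ b\ge j+3.
\end{array}
\]
The conditions in each row are mutually exclusive. This separates members of
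different branches. For members of the same branch, remove the common leading
particle, if there is one, together with its units, and continue with the next
family. Two distinct placements reach different branches after finitely many
steps, so the claim follows. Hence the strings whose placements lie in $\cU_1$,
taken over all skeletons, have pairwise disjoint sets of smooth images.

To count these strings, we generate the skeleton together with the placement.
Let each occurrence of $\omega$ stand for an arbitrary power of $\tW$, and let
$T$ stand for any of $\tE\tP\omega\tE$, $\tS\omega\tE$, $\tE\tE\omega\tE$. The
recursion becomes
\begin{align*}
  U&\to\omega\,U^\circ,\qquad\qquad A\to\omega\tE\tW\,U\mid\omega T\,U,\\
  U^\circ&\to\tP\omega\tE\,U\mid\tE\tW\,A\mid\tS\omega T\,U
     \mid\tE\tE\omega\tE\,U^\circ\\
   &\qquad\mid\tE\tE\omega\tP\tW\omega\tE\,U\mid\tS\omega\tE\tW\omega\tE\,U
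     \mid\tE\tE\omega\tE\tW\,A .
\end{align*}
The states $U$ and $A$ stand for $\cU_j$ and $\cA_j$ while link $j-1$ may still
be extended, and $U^\circ$ stands for $\cU_j$ once that link is complete.

A derivation from $U^\circ$ to $U^\circ$ that produces $m$ bits can be
continued by $\tE\tE\tE\ldots$ The resulting skeleton and placement determine
the derivation. By Lemma~\ref{lem:smooth}, distinct derivations of this kind
thus give the transition strings of a zero-error code of length $m+1$.

The generating function of these derivations by length is $1/(1-\Psi(s))$,
where $\Psi$ counts first returns to $U^\circ$. Put $\beta=1/(1-s^3)$ and
$\gamma=s^3\beta(1+s^2+s^4)$, which count $\omega$ and $T$. Then
\[
  \Psi(s)=s^3\beta+(s^6+s^4\gamma)\beta^2+(s^9+s^{11})\beta^3
   +(s^4+s^6\beta)(s^4+\gamma)\beta^2 .
\]
At $s=0.63533$ the four terms exceed $0.34489$, $0.27817$, $0.05758$ and
$0.31973$, so $\Psi(s)>1$. The generating function therefore has radius of
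convergence at most $0.63533$, which proves the theorem.
\qed
\end{proof}

\subsection{A covering code}
\label{sec:upper}

Let $Z_1,\ldots,Z_4$ be the sets of right-infinite binary strings generated by
the following rules, in which $k\ge0$ and $h\in\{0,2,3,4,\ldots\}$:
\begin{equation}
\label{eq:centers}
\begin{aligned}
 Z_1&\to111\,Z_3\mid01^{3k+4}0\,Z_3\mid0111\,Z_4\\
    &\qquad\mid001^{3k}0\,Z_1\mid001^{3k+2}0110\,Z_1\mid001^{3k+2}0\,Z_2,\\
 Z_2&\to111\,Z_3\mid01^{3k+4}0\,Z_3\mid0\,Z_4,\\
 Z_3&\to Z_4\mid1^{3k+4}0\,Z_1,\\
 Z_4&\to111\,Z_4\mid0111\,Z_1\mid001^h0\,Z_1 .
\end{aligned}
\end{equation}
All these strings are smooth. Call a reduced string \emph{light} if its first
token other than $\tW$ is $\tE$ or $\tS$.

\begin{lemma}
\label{lem:centers}
Every right-infinite reduced string $u$ with finitely many ones has an image in
$Z_1$ and an image in $Z_3$. It has an image in $Z_2$ if its first token is not
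$\tS$, and an image in $Z_4$ if it is light.
\end{lemma}
\begin{proof}
We use induction on the position of the last one. The all-zero string lies in
all four sets. In each case below we choose an image of a prefix of $u$ and
apply the induction hypothesis to the rest. The notation $c\cdot g$, where $g$
consists of tokens $\tE$ and $\tW$, means that the chosen image is $c$ followed
by the unique smooth image of $g$. We then output $c$ and put $g$ in front of
the rest, which remains reduced. The lists of cases are exhaustive by
\eqref{eq:forbidden}.

\emph{The set $Z_4$.} If $u$ starts with $\tW$ or $\tE\tW$, use the first or
the second rule. In all other cases the third rule applies:
\[
\begin{array}{lll}
\tS\tW^k\tE\mapsto001^{3k+2}0,&\tS\tW^k\tS\mapsto001^{3k+4}0\cdot\tE,\quad
  &\tE\tS\mapsto001^20,\\
\tE\tP\tW^k\tE\mapsto001^{3k+4}0,&\tE\tP\tW^k\tP\mapsto001^{3k+8}0,
  &\tE\tQ\mapsto001^50,\\
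\tE\tE\tW^k\tE\mapsto001^{3k}0,&\tE\tE\tW^k\tS\mapsto001^{3k+2}0\cdot\tE,&\\
\tE\tE\tW^k\tP\mapsto001^{3k+4}0,\quad
  &\tE\tE\tW^k\tQ\mapsto001^{3k+2}0\cdot\tW\tE.&
\end{array}
\]

\emph{The set $Z_3$.} If $u$ is light, use the case just proved. Otherwise use
\begin{equation}
\label{eq:heavy}
  \tW^k\tP\mapsto1^{3k+4}0,\qquad \tW^k\tQ\tW^j\tE\mapsto1^{3(k+j+1)+4}0 .
\end{equation}

\emph{The set $Z_2$.} If $u=\tE u'$ with $u'$ light, use the third rule. If
$u=\tE u'$ with $u'$ not light, use \eqref{eq:heavy} and the second rule. If
$u$ starts with $\tW$, use the first rule. If it starts with $\tP\tW^k\tE$, use
the image $01^{3k+4}0$ and the second rule. The remaining prefixes are
\[
  \tQ\tW^k\tE\mapsto(111)(1^{3k+4}0),\qquad
  \tP\tW^k\tP\tW^j\tE\mapsto(01^{3k+4}0)(1^{3j+4}0).
\]
Each of these images leads through $Z_3$ to $Z_1$.

\emph{The set $Z_1$.} Its first two rules are those of $Z_2$. So it remains to
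treat strings starting with $\tS$, and strings $\tE u'$ with $u'$ light. If
$u'$ starts with $\tW$, use the third rule. The fourth and fifth rules handle
\[
\begin{array}{ll}
\tE\tE\tW^k\tE\mapsto001^{3k}0,
 &\tE\tE\tW^k\tP\tW^{j+1}\tE\mapsto(001^{3k}0)(111)(1^{3j+4}0),\\
\tS\tW^k\tS\mapsto001^{3k+2}0110,\quad
 &\tE\tE\tW^k\tP\tE\mapsto001^{3k+2}0110 ,
\end{array}
\]
where the bracketed image leads through $Z_1$ and $Z_3$ back to $Z_1$. The
remaining prefixes are
\[
\begin{array}{ll}
\tS\tW^k\tE\mapsto001^{3k+2}0,&\tE\tS\mapsto001^20,\\
\tE\tE\tW^k\tS\mapsto001^{3k+2}0\cdot\tE,\quad
 &\tE\tE\tW^k\tQ\mapsto001^{3k+2}0\cdot\tW\tE,\\
\multicolumn{2}{l}{\tE\tE\tW^k\tP\tW^j\tP\mapsto001^{3k+2}0\cdot\tW^{j+2}\tE .}
\end{array}
\]
In the last line the two tokens $\tP$ have the images $11011$ and $11110$. In
these five cases, if the rest does not start with $\tS$, use the sixth rule.
If it does, continue with $\tS\mapsto110\cdot\tE$ and use the fifth rule.
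\qed
\end{proof}

\begin{theorem}
\label{thm:upper}
There are binary covering codes of length $n$ and size
$\mathcal O(0.63202^{-n})$. Consequently,
\[
  C_2<\Csp_2\le-\log_20.63202<0.6620 .
\]
\end{theorem}
\begin{proof}
Let $x\in\Z_2^n$, and let $u$ be the transition string of $00x000\ldots$ By
Proposition~\ref{prop:reduce} and Lemma~\ref{lem:centers}, $u$ has an image in
$Z_1$. Every image of $u$ vanishes after position $n+3$ and describes an output
of the padded string. If this output has a one in the padding, then every
padded string producing it uses the transposition across that end of $x$.
Undoing such transpositions gives a string of length $n$ whose ball contains
all these strings $x$. It therefore suffices to count the strings of $Z_1$ that
vanish after position $n+3$.

Put $s=0.63202$ and $\beta=1/(1-s^3)$, and define $V_1=1$ and
\begin{align*}
 V_4&=\beta\big(s^4+s^3\beta(1+s^2+s^4)\big)\approx0.917770,\\
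 V_3&=V_4+s^5\beta\approx1.052672,\\
 V_2&=s^3\beta V_3+sV_4\approx0.935558 .
\end{align*}
Assign to a rule $Z_i\to c\,Z_j$ of \eqref{eq:centers} the number
$s^{|c|}V_j/V_i$. For $i=2,3,4$, these numbers add up to one by the definition
of $V_i$. For $i=1$ their sum is
\[
  s^3\beta V_3+s^4V_4+s^3\beta+s^5\beta(s^3+V_2)
  <0.35552+0.14645+0.33773+0.16028<1 .
\]
We may thus regard them as transition probabilities of a process that is
allowed to halt.

For a string of $Z_1$ vanishing after position $n+3$, stop a derivation as soon
as it has produced at least $n+3$ symbols. No rule produces more than four
zeros, so at most $n+7$ symbols have been produced. The stopped derivation
determines the string and has probability at least $0.9\,s^{n+7}$. No stopped
derivation extends another, so their probabilities add up to at most one.
Hence there are $\mathcal O(s^{-n})$ of them. The displayed inequalities follow
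from Proposition~\ref{prop:nu}(c) and Theorem~\ref{thm:gap}.
\qed
\end{proof}

\subsection{Codes correcting $t=\tau n$ transpositions}
\label{sec:linear}

The run-based upper bound of \cite{kkg} is constant for large $\tau$, but this
does not show that the optimal rate is constant. For $q=2$, splitting a code
into two parts, as is done there, shows that it is.

\begin{corollary}
For $0.346\le\tau\le\frac12$, we have $R_2^\star(\tau)=C_2$. In particular,
$0.6544<R^\star_2(\tau)<0.6620$ on this interval.
\end{corollary}
\begin{proof}
Consider a code correcting $t=\lfloor\tau n\rfloor$ transpositions. A codeword
that admits $t$ disjoint effective transpositions has at least $2^t$ outputs
within the error budget. There are thus at most $2^{n-t}$ such codewords. Every
other codeword reaches its whole ball within the budget, so the other codewords
form a zero-error code. Hence $C_2\le R^\star_2(\tau)\le\max\{C_2,1-\tau\}$.
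By Theorem~\ref{thm:lower}, $1-\tau\le0.654<C_2$.
\qed
\end{proof}

\section{Conclusion and further work}
\label{sec:conclusion}

Over every alphabet, zero-error codes for disjoint adjacent transpositions are
exponentially smaller than the generalized sphere-packing bound. A matching
converse must therefore use more of the confusability graph than its error
balls. For the binary alphabet, we have shortened the interval known to contain
the capacity from about $0.0130$ to less than $0.0076$.

We have not determined $C_q$ for any $q$. The gap obtained in
Theorem~\ref{thm:gap} is extremely small, because it is extracted from very
long sparse blocks. Applying the Lov\'asz number directly to the tokens of
Section~\ref{sec:tokens} might give a gap of visible size for $q=2$. Our
estimate also depends on $q$, so it does not decide whether the bound
$\log_2q-\log_2\varphi+o(1)$ is asymptotically tight. Finally, it would be
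interesting to know whether lists of size two already increase the capacity,
and whether Theorem~\ref{thm:gap} holds for larger displacement radii.

\end{document}
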